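\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\diag}{\operatorname{diag}}

\title{Spectral Clustering Beats Nested Dissection in Exact Arithmetic\\
for Nondegenerate Three-Dimensional Stencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct method for nonsingular stencil systems with $N$ unknowns on a
three-dimensional grid. In exact arithmetic it needs $O(N^{7/6})$ operations per
right-hand side and $O(N^{7/6})$ storage, after a randomized setup of
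$O(N^{5/3}\log N)$ expected operations. For nested dissection with classical
matrix multiplication these costs are $N^{4/3}$, $N^{4/3}$ and $N^2$. The matrix
may be complex, non-Hermitian and indefinite, with variable coefficients. We
assume that one extreme coefficient of the stencil is invertible at all but
$O(N^{2/3})$ nodes. The method combines marching with a block Krylov inversion
formula, which we derive by clustering the spectrum of the Schur complement. We
also prove that its trade-off between sweeps and storage is optimal, up to a
constant, among exact solvers that treat a generic Schur complement as a black
box. Stability in floating-point arithmetic is not claimed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multilevel method is direct when its smoother and its coarse correction leave
no error between them. Block elimination is the basic example, and its recursive
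form on a grid is nested dissection \citep{George1973}. The cost is dominated by
the dense Schur complements. In three dimensions the largest of them has order
$N^{2/3}$, so that $N^{4/3}$ numbers are stored and then read for every
right-hand side. On a cubic grid no elimination ordering does better
\citep{ESS1976,LRT1979}.

\citet{LMO2025} reach a direct method by another route. They allow the two-level
method to leave an error, but cluster its spectrum in two points, so that a
Krylov method terminates after two steps in exact arithmetic. They observe that
their solver still carries the dense Schur complement and costs more than block
elimination. This leaves a basic question: \emph{can clustering make a direct
solver asymptotically cheaper than elimination?}

We show that it can, if the number of clusters grows with the problem. Our
results count operations in exact arithmetic.
\begin{itemize}
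\item Consider a nonsingular matrix with a fixed stencil in dimension $d\ge2$,
whose lexicographically last coefficient is invertible at all but
$O(N^{1-1/d})$ nodes. After a setup of $O(N^{2-1/d}\log N)$ expected operations,
each system is solved exactly with $O(N^{3/2-1/d})$ operations and storage
(Theorem~\ref{thm:main} and Corollary~\ref{cor:grid}). For $d\ge3$, the cost of
a solve per unknown is the square root of that of nested dissection.
\item An exact solver for generic real $n\times n$ matrices that uses $p$
precomputed numbers and $k\le n/2-1$ products with the matrix or its transpose
must have $p(k+1)\ge n^2/8$ (Theorem~\ref{thm:lower}). Our coarse solver attains
this bound up to a constant.
\item For any nonsingular sparse matrix on a well-shaped three-dimensional mesh,
the costs of the case $d=3$ suffice to reach any prescribed positive backward
error, with constants independent of that error (Corollary~\ref{cor:mesh}).
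\end{itemize}

The method first chooses the fine block to be triangular. The Schur complement
then has order $n=O(N^{2/3})$ and can be applied by one sweep over the grid,
without being formed. A correction of rank $n/m$ clusters its spectrum in $m$
prescribed points. We do this twice, once from each side. Between the two
resulting eigenbases the Schur complement is a block Cauchy matrix, and so is its
inverse, which is therefore determined by $O(n^2/m)$ numbers. A solve costs
$O(mN+n^2/m)$, and we take $m\approx N^{1/6}$.

The sweeps amplify rounding errors exponentially, so we do not propose the method
for floating-point use. The gain is nevertheless not an artifact of counting
operations on long numbers. Theorem~\ref{thm:main} also holds over finite fields
of polynomial size, and it yields a bit complexity bound for integer systems
(Corollary~\ref{cor:bits}).

Section~\ref{sec:background} fixes the partition.
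Sections~\ref{sec:cluster} and~\ref{sec:direct} present the clustering and the
direct method. Section~\ref{sec:setup} analyzes the setup and proves the main
theorem, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:adapt} treats three further settings, and
Section~\ref{sec:conclusion} lists what remains open.

\subsection{Existing methods}

Nested dissection extends to graphs with small separators \citep{LRT1979} and to
nonsingular matrices over arbitrary fields \citep{AlonYuster2013}. Fast matrix
multiplication with exponent $\omega$ lowers its three-dimensional factorization
cost to $O(N^{2\omega/3})$. This is below our setup cost, but the storage and the
cost of a single solve remain $N^{4/3}$. Fast Poisson solvers are exact but need
separable coefficients. Compression of the fronts, as in \citet{HoYing2016},
gives approximate solvers that rely on small numerical ranks.

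Our upper bound joins two known ideas.
\begin{itemize}
\item \emph{Marching} reduces a grid problem to one cross-section
\citep{BankRose1977,Bank1977}. For general sparse matrices this is the reduction
to a zero forcing set \citep{WangXuZhou2022}. With a dense solver on the
cross-section, it gives $O(N)$ operations per solve in two dimensions but no gain
over nested dissection in three.
\item \citet{EGGSV2006,EGGSV2007} write the inverse of a matrix, given by its
action on vectors, as a product of two block Krylov matrices and an inverse block
Hankel matrix. Proposition~\ref{prop:direct} is a version of their formula in a
Lagrange basis, and Lemma~\ref{lem:krylov} follows their construction of sparse
block projections.
\end{itemize}
Table~\ref{tab:cost} shows that neither idea alone improves on $N^{4/3}$ per
solve. To our knowledge, their combination, its consequences for
three-dimensional problems and the matching lower bound are new. We prove the
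ingredients in the form that we need.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\hline
Method & Setup & Storage & Each solve\\
\hline
Nested dissection & $N^2$ & $N^{4/3}$ & $N^{4/3}$\\
Marching with a dense coarse solver & $N^2$ & $N^{4/3}$ & $N^{4/3}$\\
Marching with the method of \citet{Wiedemann1986} & -- & $N$ & $N^{5/3}$\\
Block Krylov inverse of the whole matrix & $N^2$ & $N^{3/2}$ & $N^{3/2}$\\
Algorithm~\ref{alg:direct} & $N^{5/3}$ & $N^{7/6}$ & $N^{7/6}$\\
\hline
\end{tabular}
\caption{Exact solvers for a seven-point stencil with nonzero variable couplings
on a cube. Matrix multiplication is classical and logarithms are omitted.}
\label{tab:cost}
\end{table}

Moving eigenvalues by a low-rank correction is pole assignment in control theory
\citep{Wonham1967}. The trade-off between sweeps and storage is a linear
counterpart of the one for inverting a permutation \citep{Hellman1980}, and our
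lower bound adapts the encoding argument used there \citep{Yao1990}.

\section{Background}\label{sec:background}

Let $\F$ be a field, for instance $\mathbb{C}$. An operation is an arithmetic
operation or a zero test in $\F$. Let $L\in\F^{N\times N}$ be nonsingular. After
permuting its rows and, \emph{independently}, its columns, we write
\begin{equation}\label{eq:partition}
L=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad D\in\F^{n\times n},\qquad
M_0=D-CA^{-1}B,
\end{equation}
with $A$ nonsingular. Then $M_0$ is nonsingular, and $L\vec x=\vec v$ is solved by
\begin{equation}\label{eq:block}
\vec x_2=M_0^{-1}(\vec v_2-CA^{-1}\vec v_1),\qquad
\vec x_1=A^{-1}(\vec v_1-B\vec x_2).
\end{equation}
A \emph{sweep} consists of one solve with $A$ and one product with each of $B$,
$C$ and $D$. We let $Z\ge N$ bound the operations and the storage that a sweep
needs. A product with $M_0$ costs one sweep. If $L$ is sparse and $A$ is
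triangular, then $Z=O(N)$. On a grid this can be arranged with a small $n$.

\begin{definition}\label{def:stencil}
Fix an integer $q\ge1$ and a finite set $\mathcal S\subset\mathbb Z^d$ with
lexicographically largest element $s$. A \emph{stencil matrix} on a finite set
$\Omega\subset\mathbb Z^d$ consists of $q\times q$ blocks $L_{x,y}$,
$x,y\in\Omega$, that vanish unless $y-x\in\mathcal S$. A node $x\in\Omega$ is
\emph{regular} if $x+s\in\Omega$ and $L_{x,x+s}$ is nonsingular, and
\emph{irregular} otherwise.
\end{definition}

Constants may depend on $d$, $q$ and $\mathcal S$. The next lemma is the
classical marching scheme.

\begin{lemma}\label{lem:march}
A stencil matrix with $\nu$ irregular nodes has a partition
\eqref{eq:partition} with $n=q\nu$ and $Z=O(N)$.
\end{lemma}
\begin{proof}
Form $A$ from the rows at the regular nodes $x$ and the columns at their
translates $x+s$, both in lexicographic order. If $L_{x,x'+s}\ne0$, then
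$x'+s-x\le s$, so $x'\le x$. Hence $A$ is sparse and block lower triangular, with
the nonsingular diagonal blocks $L_{x,x+s}$.
\end{proof}

For seven-point diffusion, Helmholtz or upwind convection--diffusion matrices on
a cube, the couplings between neighbors are nonzero whatever the contrast, the
wave number or the velocity. The irregular nodes then form one face, and
$n=N^{2/3}$. The bound $n=O(N^{2/3})$ persists on any subset of the grid with
$O(N^{2/3})$ boundary nodes.

\section{New clustered method}\label{sec:cluster}

It remains to solve systems with $M_0$. Appending an identity block to $M_0$, we
assume until Theorem~\ref{thm:main} that $n\ge2$ is a power of two. We factor it
as
\[
n=mw,\qquad m\le w .
\]
Here $m$ will be the number of clusters and $w$ the rank of the correction.

Since $M_0$ may have special structure, we first mix its rows and its columns, as
is usual in exact linear algebra \citep{CEKSTV2002}. The network of
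\citet{Benes1964} has $2\log_2n-1$ layers of $n/2$ switches, and each permutation
of $n$ objects is realized by some setting of the switches. Replacing every switch
by an arbitrary $2\times2$ matrix gives a family $\mathcal G$ of $n\times n$
matrices. The entries of these $2\times2$ matrices are its \emph{parameters}. The
family contains all permutation matrices, it is closed under multiplication by
diagonal matrices, and each member is applied in $O(n\log n)$ operations. We take
$G_1,G_2\in\mathcal G$ and set
\[
F=G_1M_0G_2,\qquad U=\begin{bmatrix}I_w\\0\end{bmatrix}\in\F^{n\times w},\qquad
\tau=Z+n\log_2n .
\]
A product with $F$ costs $O(\tau)$ operations.

Choose $2m$ distinct nonzero numbers $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m$, and
define
\[
\pi(t)=\prod_{j=1}^m(t-\xi_j),\quad \pi_j(t)=\frac{\pi(t)}{t-\xi_j},\qquad
\chi(t)=\prod_{i=1}^m(t-\eta_i),\quad \chi_i(t)=\frac{\chi(t)}{t-\eta_i}.
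\]
Our prolongation and restriction are
\[
P=\pi(F)U,\qquad R=U^T\chi(F).
\]
Up to scalars, they are injections smoothed by $m$ Richardson steps with the
parameters $1/\xi_j$ and $1/\eta_i$. Leaving out one step gives the blocks
$X_j=\pi_j(F)U$ and $Y_i=U^T\chi_i(F)$, which satisfy
\begin{equation}\label{eq:eig}
FX_j=\xi_jX_j+P,\qquad Y_iF=\eta_iY_i+R.
\end{equation}
Let $X$ have the block columns $X_j$, let $Y$ have the block rows $Y_i$, and put
\[
K=YFX,\qquad \Lambda_\xi=\diag(\xi_1I_w,\dots,\xi_mI_w),\qquad
\Lambda_\eta=\diag(\eta_1I_w,\dots,\eta_mI_w).
\]
All of these matrices are $n\times n$. We write $K_{[j]}$ for the leading
$jw\times jw$ submatrix of $K$.

\begin{definition}
The pair $(G_1,G_2)$ is \emph{admissible} if $K_{[1]},\dots,K_{[m]}$ are
nonsingular.
\end{definition}

In that case $X$, $Y$, $F$, $G_1$ and $G_2$ are nonsingular.
Proposition~\ref{prop:admissible} will show that, for every nonsingular $M_0$, a
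random pair is admissible with probability at least $1/2$.

\begin{proposition}\label{prop:cluster}
Let $(G_1,G_2)$ be admissible. There are $W\in\F^{w\times n}$ and
$W'\in\F^{n\times w}$ such that
\[
(I-PW)F=X\Lambda_\xi X^{-1},\qquad F(I-W'R)=Y^{-1}\Lambda_\eta Y .
\]
Thus both preconditioned matrices are diagonalizable, with spectra
$\{\xi_1,\dots,\xi_m\}$ and $\{\eta_1,\dots,\eta_m\}$.
\end{proposition}
\begin{proof}
With $J=[I_w\ \cdots\ I_w]\in\F^{w\times n}$, the relations \eqref{eq:eig} read
$FX=X\Lambda_\xi+PJ$ and $YF=\Lambda_\eta Y+J^TR$. Take $W=JX^{-1}F^{-1}$ and
$W'=F^{-1}Y^{-1}J^T$.
\end{proof}

\section{New direct method}\label{sec:direct}

Over $\mathbb C$, Proposition~\ref{prop:cluster} makes preconditioned GMRES
terminate within $m$ steps. This alone gains nothing, because each step applies
dense $n\times w$ matrices, at a total cost of order $mnw=n^2$. We use the two
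eigenbases together instead, so that the dense data are read only once.

\begin{lemma}\label{lem:cauchy}
Let $\Phi\in\F^{n\times2w}$ have the block rows $\Phi_i$, and let
$\Psi\in\F^{2w\times n}$ have the block columns $\Psi_j$, where
\[
\Phi_i=\begin{bmatrix}Y_iFP&-I_w\end{bmatrix},\qquad
\Psi_j=\begin{bmatrix}I_w\\RFX_j\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:sylvester}
\Lambda_\eta K-K\Lambda_\xi=\Phi\Psi .
\end{equation}
If $K$ is nonsingular, $\hat\Phi=K^{-1}\Phi$ and $\hat\Psi=\Psi K^{-1}$, then the
$w\times w$ blocks of $K$ and $K^{-1}$ are
\begin{equation}\label{eq:cauchy}
K_{ij}=\frac{\Phi_i\Psi_j}{\eta_i-\xi_j},\qquad
(K^{-1})_{ji}=\frac{\hat\Phi_j\hat\Psi_i}{\eta_i-\xi_j}.
\end{equation}
\end{lemma}
\begin{proof}
Evaluating $Y_iF^2X_j$ with each of the relations \eqref{eq:eig} gives
$\eta_iK_{ij}+RFX_j=\xi_jK_{ij}+Y_iFP$, which is \eqref{eq:sylvester}.
Multiplying \eqref{eq:sylvester} by $K^{-1}$ on both sides gives
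$K^{-1}\Lambda_\eta-\Lambda_\xi K^{-1}=\hat\Phi\hat\Psi$. Now read both equations
block by block.
\end{proof}

We call $\Phi,\Psi$ the \emph{generators} of $K$, and $\hat\Phi,\hat\Psi$ those of
$K^{-1}$. Algorithm~\ref{alg:direct} stores $\hat\Phi$ and $\hat\Psi$, the
parameters of $G_1$ and $G_2$, the numbers $\xi_j$ and $\eta_i$, and the
coefficients $\pi_{j,k}$ and $\chi_{i,k}$ of $t^k$ in $\pi_j$ and $\chi_i$. It
never forms $M_0$, $P$, $R$, $X$ or $Y$.

\begin{algorithm}[ht]
\caption{ClusteredDirectCycle($\vec v$)}\label{alg:direct}
\begin{algorithmic}[1]
\State $\vec g\gets G_1(\vec v_2-CA^{-1}\vec v_1)$, \quad $\vec s_0\gets U^T\vec g$
\For{$k=1,\dots,m-1$}
\State $\vec g\gets F\vec g$, \quad $\vec s_k\gets U^T\vec g$
\Comment{sweep and restrict}
\EndFor
\State $\vec z_i\gets\hat\Psi_i\sum_k\chi_{i,k}\vec s_k$ for $i=1,\dots,m$
\State $\vec c_j\gets\hat\Phi_j\sum_i\vec z_i/(\eta_i-\xi_j)$ for $j=1,\dots,m$
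\Comment{coarse correction}
\State $\vec t_k\gets\sum_j\pi_{j,k}\vec c_j$ for $k=0,\dots,m-1$
\State $\vec u\gets U\vec t_{m-1}$
\For{$k=m-2,\dots,0$}
\State $\vec u\gets F\vec u+U\vec t_k$ \Comment{sweep and prolong}
\EndFor
\State $\vec x_2\gets G_2\vec u$, \quad $\vec x_1\gets A^{-1}(\vec v_1-B\vec x_2)$
\State \textbf{return} $\vec x$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:direct}
If $(G_1,G_2)$ is admissible, then Algorithm~\ref{alg:direct} returns
$L^{-1}\vec v$ for every $\vec v$. It uses $2m-2$ products with $M_0$ and
$O(m\tau+n^2/m)$ operations in total. Besides the data of the sweep, it stores
$O(n^2/m)$ numbers.
\end{proposition}
\begin{proof}
Let $\vec g_0$ be the vector $\vec g$ of line~1. Then $\vec s_k=U^TF^k\vec g_0$,
so the sum in line~5 is $Y_i\vec g_0$. By \eqref{eq:cauchy}, line~6 computes
$\vec c=K^{-1}Y\vec g_0$. Lines~8--11 are Horner's rule for
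\[
\vec u=\sum_kF^kU\vec t_k=\sum_jX_j\vec c_j=X(YFX)^{-1}Y\vec g_0=F^{-1}\vec g_0 .
\]
Since $G_2F^{-1}G_1=M_0^{-1}$, line~12 gives \eqref{eq:block}.

In lines~5--7, the products with $\hat\Psi_i$ and $\hat\Phi_j$ cost $O(mw^2)$ and
the linear combinations cost $O(m^2w)$. As $m\le w$, both are $O(n^2/m)$. The
other lines cost $O(m\tau)$. The stored data consist of
$4nw+O(n\log n+m^2)$ numbers, which is $O(nw)$ because $w\ge\sqrt n$.
\end{proof}

\section{Analysis of the setup}\label{sec:setup}

The setup has to find an admissible pair and compute $\hat\Phi$ and $\hat\Psi$,
without forming a dense $n\times n$ matrix.

\subsection{Admissibility}

In the next lemma, $U$ denotes the first $w$ columns of the identity of order
$jw$.

\begin{lemma}\label{lem:krylov}
Let $Q$ be a $jw\times jw$ matrix over an infinite field, all of whose minors are
nonzero, and let $\Theta=\diag(\theta_1I_w,\dots,\theta_jI_w)$. Then the
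determinant of
\[
\mathcal C(Q)=\begin{bmatrix}U&(\Theta Q)U&\cdots&(\Theta Q)^{j-1}U\end{bmatrix}
\]
is a nonzero polynomial in $\theta_1,\dots,\theta_j$.
\end{lemma}
\begin{proof}
Let $V_k$ consist of the first $k$ block columns of $\mathcal C(Q)$, and let
$\mathcal E_k$ be the span of the first $kw$ unit vectors. We show by induction
on $k\le j$ that $\operatorname{range}V_k=\mathcal E_k$ for some choice with
$\theta_1,\dots,\theta_k\ne0$ and $\theta_{k+1}=\dots=\theta_j=0$. For $k=1$ this
holds because $V_1=U$.

Take such a choice for some $k<j$, and let $\theta_{k+1}=t$ vary. Let $Q'$ consist
of the block rows $2,\dots,k+1$ of $Q$. At $t=0$, the matrix $V_k$ is a
nonsingular $kw\times kw$ block above a zero block. The first $kw$ columns of $Q'$
form a nonsingular matrix. Hence the polynomial $\det(Q'V_k(t))$ is nonzero at
$t=0$, and so it is nonzero at some $t\ne0$.

For this $t$, the range of $V_{k+1}=[\,U\ \ \Theta QV_k\,]$ lies in
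$\mathcal E_{k+1}$. Its first $k+1$ block rows form a block upper triangular
matrix with the diagonal blocks $I_w$ and
$\diag(\theta_2I_w,\dots,\theta_{k+1}I_w)Q'V_k$. Both are nonsingular, so the
range equals $\mathcal E_{k+1}$.
\end{proof}

\begin{proposition}\label{prop:admissible}
Let $M_0$ be nonsingular. Draw the parameters of $G_1$ and $G_2$ independently and
uniformly from a finite subset of $\F$ with at least $16n^2\log_2n$ elements. Then
$(G_1,G_2)$ is admissible with probability at least $1/2$.
\end{proposition}
\begin{proof}
Fix $j\le m$. We first show that $\det K_{[j]}$ is a nonzero polynomial in the
parameters. For this purpose we may evaluate it over the algebraic closure of
$\F$.

\emph{Step 1.} The matrix $M_0$ has a nonsingular square submatrix of every order,
and permutations $G_1,G_2$ move it to any prescribed rows and columns. So every
minor of $F$ is a nonzero polynomial in the parameters. Hence $F$ takes a value
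$F_0$ all of whose minors are nonzero. Let $Q$ be the leading $jw\times jw$
submatrix of $F_0$.

\emph{Step 2.} The matrix $F_1=\diag(\Theta,0)F_0$ is also a value of $F$, and
$U^TF_1^kU=U^T(\Theta Q)^kU$ for all $k$. Since $U^T\Theta=\theta_1U^T$, we have
\[
U^T(\Theta Q)^{a+b+1}U=\theta_1\,U^T(Q\Theta)^a\,Q\,(\Theta Q)^bU .
\]
Therefore
\[
H:=\bigl[U^TF_1^{a+b+1}U\bigr]_{0\le a,b<j}
=\theta_1\,\mathcal C(Q^T)^T\,Q\,\mathcal C(Q).
\]
By Lemma~\ref{lem:krylov}, applied to $Q$ and to $Q^T$, we can fix $\Theta$ so
that $H$ is nonsingular.

\emph{Step 3.} Dividing $\pi_1,\dots,\pi_j$ by their common factor
$\prod_{l>j}(t-\xi_l)$ leaves a basis of the polynomials of degree less than $j$.
The same holds for $\chi_1,\dots,\chi_j$ and $\prod_{l>j}(t-\eta_l)$. With
$\varphi(t)=\prod_{l>j}(t-\xi_l)(t-\eta_l)$, it follows that
\[
\det K_{[j]}=c\,\det\bigl[U^TF^{a+b+1}\varphi(F)U\bigr]_{0\le a,b<j}
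\]
for a constant $c\ne0$. At the value $F=zF_1$ this equals
\[
c\,z^{wj^2}\det\bigl[U^TF_1^{a+b+1}\varphi(zF_1)U\bigr]_{0\le a,b<j}.
\]
At $z=0$ the last determinant is $\varphi(0)^{jw}\det H\ne0$. Hence
$\det K_{[j]}\ne0$ for some $z\ne0$.

Finally, the entries of $F$ have degree at most $4\log_2n$ in the parameters, and
those of $K$ have degree at most $8m\log_2n$. The nonzero polynomial
$\prod_j\det K_{[j]}$ thus has degree at most $8m^2n\log_2n\le8n^2\log_2n$. The
Schwartz--Zippel lemma \citep{Schwartz1980} bounds the probability that it
vanishes by its degree divided by the size of the sample set.
\end{proof}

\subsection{The generators of the inverse}

We use the divide-and-conquer inversion of structured matrices
\citep{Morf1980,BitmeadAnderson1980}, with the Schur complement formula of
\citet{GKO1995}.

\begin{lemma}\label{lem:generators}
With $O(n\tau+nw^2\log(2m))$ operations and $O(\tau+nw)$ storage, one can decide
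whether $(G_1,G_2)$ is admissible and, if it is, compute $\hat\Phi$ and
$\hat\Psi$.
\end{lemma}
\begin{proof}
Compute $U^TF^kU$ for $k=1,\dots,2m$, one column of $U$ at a time. This takes
$2mw=2n$ products with $F$. Each $Y_iFP$ and each $RFX_j$ is a linear combination
of these matrices, with the coefficients of $t\chi_i(t)\pi(t)$ and
$t\chi(t)\pi_j(t)$, respectively. So $\Phi$ and $\Psi$ cost a further
$O(m^3+m^2w^2)=O(nw^2)$ operations.

Now let $K$ be any matrix of $k\times k$ blocks, with $k\le m$ a power of two,
that is given by an equation \eqref{eq:sylvester} with $k$ of the $\xi_j$ and $k$
of the $\eta_i$. The formulas \eqref{eq:cauchy} apply to it. As in lines~5--6 of
Algorithm~\ref{alg:direct}, a matrix of this form, a block submatrix of it, or the
transpose of either is applied to $2w$ vectors with $O(kw^3+k^2w^2)=O(kw^3)$
operations.

If $k=1$, we form $K$ and use Gaussian elimination, stopping if $K$ is singular.
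Otherwise we split $K$ into halves $K^{11},K^{12},K^{21},K^{22}$. A recursive call
gives the generators of $(K^{11})^{-1}$. Put
\[
T_1=\begin{bmatrix}-K^{21}(K^{11})^{-1}&I\end{bmatrix},\qquad
T_2=\begin{bmatrix}-(K^{11})^{-1}K^{12}\\I\end{bmatrix},\qquad S=T_1KT_2 .
\]
Then $T_1K=[\,0\ \ S\,]$ and
$KT_2=\left[\begin{smallmatrix}0\\S\end{smallmatrix}\right]$. Multiplying
\eqref{eq:sylvester} by $T_1$ on the left and by $T_2$ on the right gives
\[
\Lambda_\eta^{22}S-S\Lambda_\xi^{22}=(T_1\Phi)(\Psi T_2).
\]
So the generators of $S$ cost $O(kw^3)$ operations, and a second recursive call
gives those of $S^{-1}$. The identity
$K^{-1}=\diag((K^{11})^{-1},0)+T_2S^{-1}T_1$ then yields $K^{-1}\Phi$ and
$\Psi K^{-1}$ with $O(kw^3)$ more operations.

The cost satisfies $c(k)=2c(k/2)+O(kw^3)$, so $c(m)=O(nw^2\log(2m))$. The storage
is a geometric sum of size $O(mw^2)$. The matrices inverted at the bottom of the
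recursion are the block pivots of the original $K$, in order. They are all
nonsingular exactly when the pair is admissible.
\end{proof}

\subsection{Total cost}

\begin{theorem}\label{thm:main}
Let $L\in\F^{N\times N}$ be nonsingular, with a given partition
\eqref{eq:partition} in which $A$ is nonsingular, $n\ge2$ and a sweep costs at
most $Z\ge N$. Let $\F$ have at least $64n^3$ elements, and put
$\tau=Z+n\log_2n$. After a randomized setup of $O(n\tau\log n)$ expected
operations, Algorithm~\ref{alg:direct} solves each system $L\vec x=\vec v$ exactly
with
\[
O\bigl(\tau+n\sqrt\tau\bigr)
\]
operations. The same bound holds for the storage of both phases. Randomness
affects only the duration of the setup.
\end{theorem}
\begin{proof}
Rounding $n$ up to a power of two changes $n$ and $\tau$ by bounded factors. The
sample set in Proposition~\ref{prop:admissible} then needs at most
$64n^2\log_2(2n)\le64n^3$ elements, in terms of the original $n$.

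After rounding, let $w$ be the smallest power of two with
$w\ge\min\{n,\sqrt\tau\}$, and put $m=n/w$. Since $\tau\ge n$, we have
$\sqrt n\le w\le n$, and so $1\le m\le w$. Moreover, $w\le2\sqrt\tau$ and
$m\le\max\{1,n/\sqrt\tau\}$.

Draw pairs $(G_1,G_2)$ until Lemma~\ref{lem:generators} accepts one. By
Proposition~\ref{prop:admissible} this takes at most two attempts on average, and
each costs $O(n\tau\log n)$. By Proposition~\ref{prop:direct}, a solve is exact
and costs $O(m\tau+nw)=O(\tau+n\sqrt\tau)$. The storage is $O(\tau+nw)$.
\end{proof}

\begin{corollary}\label{cor:grid}
Let $L$ be a nonsingular real or complex stencil matrix in dimension $d\ge2$ with
$O(N^{1-1/d})$ irregular nodes. After a setup of $O(N^{2-1/d}\log N)$ expected
operations, each system with $L$ is solved exactly with $O(N^{3/2-1/d})$
operations and storage. For $d=3$ these bounds are $O(N^{5/3}\log N)$ and
$O(N^{7/6})$.
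\end{corollary}
\begin{proof}
Lemma~\ref{lem:march} gives $n=O(N^{1-1/d})$ and $\tau=O(N)$. Apply
Theorem~\ref{thm:main}, or \eqref{eq:block} directly if $n<2$.
\end{proof}

For $d=2$ this recovers the known linear cost of a marching solve. For every
$d\ge3$ the exponent is smaller than the exponent $2-2/d$ of nested dissection.

\section{Optimality of the trade-off}\label{sec:lower}

Proposition~\ref{prop:direct} solves the coarse problem with $O(m)$ products and
$O(n^2/m)$ stored numbers. We now show that no better choice of transfer
operators, clusters or Krylov method improves this in general. In this section
$\F=\mathbb R$.

\begin{definition}
A \emph{$(p,k)$-solver} for a set $\mathcal M$ of nonsingular real $n\times n$
matrices has two parts. The first is an arbitrary map
$a:\mathcal M\to\mathbb R^p$. The second is a deterministic algorithm that, for
every $M_0\in\mathcal M$ and every $\vec b$, receives $a(M_0)$ and $\vec b$ and
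returns $M_0^{-1}\vec b$. It may use finitely many arithmetic operations, square
roots and comparisons, and at most $k$ products of $M_0$ or $M_0^T$ with
adaptively chosen vectors.
\end{definition}

The cost of computing $a(M_0)$ is not restricted, and the algorithm may be
nonlinear in $\vec b$.

\begin{theorem}\label{thm:lower}
If a set $\mathcal M$ of positive Lebesgue measure has a $(p,k)$-solver, then
\[
p\ \ge\ \frac n2\left\lfloor\frac{n}{2k+2}\right\rfloor .
\]
In particular, $p(k+1)\ge n^2/8$ whenever $k+1\le n/2$.
\end{theorem}
\begin{proof}
Put $r=\lfloor n/(2k+2)\rfloor$. We describe each $M_0\in\mathcal M$ by at most
$n^2+p-rn/2$ real numbers and some discrete data.

Run the algorithm $r$ times. End each run with one extra product, that of $M_0$
with the computed solution, whose result is the right-hand side. In total there
are at most $r(k+1)\le n/2$ products. At any moment, let $\mathcal V$ and
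$\mathcal U$ be the spans of the vectors multiplied so far by $M_0$ and by
$M_0^T$, respectively. As the right-hand side of each run, take the first unit
vector $\vec b$ outside the current space $M_0\mathcal V$.

We first record $a(M_0)$. The matrices that agree with all products so far form an
affine space of dimension $(n-\dim\mathcal U)(n-\dim\mathcal V)$. Consider the
next product, say $M_0\vec y$. If $\vec y\in\mathcal V$, its result is already
determined and we record nothing. Otherwise its inner products with $\mathcal U$
are determined, so it suffices to record $n-\dim\mathcal U$ suitable entries. This
number equals the resulting drop in the dimension of the affine space. Products
with $M_0^T$ are treated symmetrically. At the end we record as many entries of
$M_0$ as the remaining dimension, chosen so that they determine $M_0$. This
description has exactly $p+n^2$ numbers.

We now shorten it. In each run there is a first product $M_0\vec y$ after which
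$\vec b\in M_0\mathcal V$, because this holds after the extra product. With
$\mathcal V$ and $\mathcal U$ taken just before it, we have
\[
\vec y\notin\mathcal V,\qquad M_0\vec y\in M_0\mathcal V+\mathbb R\vec b .
\]
So $\dim\mathcal V+1$ coefficients, with respect to earlier results and $\vec b$,
determine $M_0\vec y$. Recording these instead saves
$n-\dim\mathcal U-\dim\mathcal V-1\ge n/2$ numbers in each of the $r$ runs.

The discrete data are the branches taken by the algorithm, the unit vectors used,
the type of each product and the positions of the recorded entries. They range
over a countable set. Once they are fixed, we recover $M_0$ from the recorded
numbers by replaying the runs and solving linear equations. This recovery map is
semialgebraic, and semialgebraic maps do not increase dimension
\citep[Section~2.8]{BCR1998}. If $p<rn/2$, then $\mathcal M$ lies in a countable
union of semialgebraic sets of dimension less than $n^2$, and so has measure zero.

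The last claim follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$.
\end{proof}

\begin{remark}
Charge $\tau\ge1$ for each product and for the reduction \eqref{eq:block}, and one
for each stored number. Theorem~\ref{thm:lower} gives
$(k+1)\tau+p\ge n\sqrt\tau/2$, by the arithmetic--geometric mean inequality if
$k+1\le n/2$ and trivially otherwise. Theorem~\ref{thm:main} is therefore optimal
up to a constant in this model. The Schur complements of three-dimensional stencil
matrices depend on only $O(N)$ parameters and form a null set. A faster method
that exploits their inner structure is not excluded.
\end{remark}

\section{Adaptation of the direct solver to other settings}\label{sec:adapt}

\subsection{Unstructured meshes and vanishing couplings}

A general sparse matrix need not contain a large nonsingular triangular block, but
an arbitrarily small perturbation creates one. Suppose that we are given a nested
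dissection tree of the graph of $|L|+|L|^T$. Each tree node holds a separator or,
at a leaf, the remaining vertices. The \emph{weight} of the tree is the largest
number of vertices held along a path from the root to a leaf. Well-shaped
three-dimensional meshes have trees of weight $O(N^{2/3})$, by recursive use of
the separators of \citet{MTTV1998}.

\begin{corollary}\label{cor:mesh}
Let $L\in\mathbb C^{N\times N}$ be nonsingular, with $O(N)$ nonzero entries and a
given tree of weight $O(N^{2/3})$. For every $0<\varepsilon<1/\|L^{-1}\|_2$ there
is a nonsingular $L_\varepsilon$ with $\|L_\varepsilon-L\|_2\le\varepsilon$ whose
systems are solved exactly with $O(N^{7/6})$ operations and storage, after a setup
of $O(N^{5/3}\log N)$ expected operations. The constants do not depend on
$\varepsilon$ or on the values of the entries.
\end{corollary}
\begin{proof}
Let $h$ be the weight. We may assume that $N$ is large, so that $h\le N-2$. Number
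the vertices tree node by tree node, in postorder. A later neighbor of any of the
vertices $1,\dots,i$ lies in the tree node of $i$ or in one of its ancestors. Hence
the rows $1,\dots,i$ have nonzero entries in at most $i+h$ columns.

Reorder the columns by the first row in which they are nonzero. Then row $i$
vanishes beyond column $i+h$. Obtain $L_\varepsilon$ by placing $\varepsilon$ at
the positions $(i,i+h+1)$, $1\le i\le N-h-1$. The perturbation has norm
$\varepsilon$, so $L_\varepsilon$ is nonsingular. Its first $N-h-1$ rows and last
$N-h-1$ columns form a lower triangular block with diagonal $\varepsilon$. Apply
Theorem~\ref{thm:main} with $n=h+1$ and $Z=O(N)$.
\end{proof}

The sweeps divide by $\varepsilon$, so exact arithmetic is essential here.

\subsection{Integer systems}

We write $\tilde O$ for bounds up to powers of $\log N$.

\begin{corollary}\label{cor:bits}
Let $L$ satisfy the assumptions of Corollary~\ref{cor:grid} with $d=3$, and let
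$L$ and $\vec v$ have integer entries of $O(\log N)$ bits. Then the rational vector
$L^{-1}\vec v$ can be computed with $\tilde O(N^{13/6})$ expected bit operations.
\end{corollary}
\begin{proof}
By Hadamard's inequality, the nonzero integer $\det L\det A$ has $O(N\log N)$
bits. For large $N$, a random prime $\ell\in[N^4,2N^4]$ therefore divides it with
probability less than $1/2$. Attempt the setup over $\F_\ell$, and draw a new
prime whenever $A$ is singular modulo $\ell$ or the attempt fails. A bounded number
of attempts suffices on average.

We then use the lifting of \citet{Dixon1982}. Starting from
$\vec v^{(0)}=\vec v$, put
\[
\vec x^{(k)}=L^{-1}\vec v^{(k)}\bmod\ell,\qquad
\vec v^{(k+1)}=\bigl(\vec v^{(k)}-L\vec x^{(k)}\bigr)/\ell .
\]
All entries keep $O(\log N)$ bits, and
$\sum_{k<e}\ell^k\vec x^{(k)}\equiv L^{-1}\vec v \pmod{\ell^e}$. By Cramer's rule,
the numerators and denominators of $L^{-1}\vec v$ have $O(N\log N)$ bits. So
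$e=O(N)$ steps determine them, and rational reconstruction recovers them with
$\tilde O(N)$ bit operations per entry. By Theorem~\ref{thm:main}, each step costs
$\tilde O(N^{7/6})$ bit operations.
\end{proof}

The same lifting costs $\tilde O(N^{7/3})$ with nested dissection, and
$\tilde O(N^{5/2})$ with the block Krylov inverse of $L$
\citep{EGGSV2006,EGGSV2007}.

\subsection{Elliptic problems at linear cost}

For elliptic problems, sweeps can be combined with compression in place of
clustering. The cost of a solve then becomes linear, and the error is smaller than
any power of $1/N$. A multigrid method with a fixed convergence factor would need
a number of cycles growing like a power of $N$ to guarantee the same error.

Let $L$ be the stiffness matrix of piecewise linear elements for
$-\nabla\cdot(a\nabla u)$ on the unit cube with Dirichlet conditions. The
coefficient $a$ is scalar and measurable, with $0<a_{\min}\le a\le a_{\max}$. We
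use the uniform Kuhn mesh with $N=k^3$ interior nodes. On each tetrahedron the
partial derivatives are difference quotients along three edges parallel to the
axes. Hence $L$ is a seven-point matrix with nonzero couplings.

We use the following case of the approximation theorem of \citet{FMP2015}. There
are constants $c_0,c_1>0$ and a partition of $L^{-1}$ into blocks, with each row
and each column meeting $O(\log N)$ blocks, such that for every integer $r\ge c_0$
some matrix $H_r$ has rank at most $r$ on every block and satisfies
\begin{equation}\label{eq:fmp}
\|L^{-1}-H_r\|_2\le c_0N^2\exp(-c_1r^{1/4}).
\end{equation}
Constants in this subsection depend only on $a_{\min}$ and $a_{\max}$.

\begin{proposition}
For this matrix $L$ there is a matrix $\hat M^{-1}$ that can be applied to a vector
with $O(N)$ operations in exact arithmetic, using precomputed data, and satisfies
$\|I-\hat M^{-1}L\|_2\le\exp(-N^{1/25})$.
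\end{proposition}
\begin{proof}
Let $\Gamma$ consist of the nodes whose second or third index is a multiple of
$\lceil\sqrt k\rceil$, so that $|\Gamma|=O(N^{5/6})$. The set $\mathcal I$ of the
other nodes splits into $O(k)$ uncoupled tubes. Each tube has at most $k^2$ nodes,
and at most $k$ of them are irregular. By Lemma~\ref{lem:march} and
\eqref{eq:block}, with a stored inverse of its Schur complement, a tube is solved
with $O(k^2)$ operations. So $L_{\mathcal{II}}^{-1}$ is applied with $O(N)$
operations. We have
\[
L^{-1}=\begin{bmatrix}L_{\mathcal{II}}^{-1}&0\\0&0\end{bmatrix}
+P_\Gamma\,(L^{-1})_{\Gamma\Gamma}\,P_\Gamma^T,\qquad
P_\Gamma=\begin{bmatrix}-L_{\mathcal{II}}^{-1}L_{\mathcal I\Gamma}\\I\end{bmatrix}.
\]
Define $\hat M^{-1}$ by replacing $(L^{-1})_{\Gamma\Gamma}$ with
$(H_r)_{\Gamma\Gamma}$. The norms of $L$, $L^{-1}$ and $P_\Gamma$ are bounded by
powers of $N$. By \eqref{eq:fmp}, the stated accuracy therefore holds for some
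$r=O(N^{4/25})$. A product with $(H_r)_{\Gamma\Gamma}$ costs
$O(r|\Gamma|\log N)=O(N^{149/150}\log N)$ operations.
\end{proof}

We make no claim about the setup cost of this variant.

\section{Conclusion and future work}\label{sec:conclusion}

Clustering the spectrum of a Schur complement in $m$ points divides the storage of
its inverse by $m$, at the price of $O(m)$ sweeps. No exact black-box method for
generic matrices does better by more than a constant. When the fine block is
triangular, the sweeps are cheap enough for this exchange to pay. For
three-dimensional stencils with $O(N^{2/3})$ irregular nodes, it lowers the storage
and the cost of an exact solve from $N^{4/3}$ to $N^{7/6}$.

\subsection{Rounding errors}

Both marching and the powers of $F$ are badly conditioned. We do not know whether
a method that is stable in floating-point arithmetic can beat $N^{4/3}$ by a power
of $N$ for general indefinite stencils.

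\subsection{Degenerate matrices and the exponent}

For arbitrary matrices on a mesh, Corollary~\ref{cor:mesh} gives every positive
backward error but not zero. Whether exact solves of the same cost exist is open.
It is also open whether the exponent $7/6$ can be lowered. By
Theorem~\ref{thm:lower}, this would require using more about the Schur complement
than the cost of applying it.

\end{document}
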